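# A Collision–Gain Trade-Off for Entropy-Regularized Multi-Agent Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much entropic regularization a coverage controller can afford. The controller of Napolitano and di Bernardo inverts a sensitivity matrix, and their rule for the regularization parameter $\varepsilon$ does not depend on the number $N$ of agents. For every target on a convex body in the unit ball of $\mathbb R^d$, we prove that at every collision-free equilibrium this matrix is singular or its inverse has norm at least $(\varepsilon/N)\exp(c\,\varepsilon N^{2/d})$. The bound holds for all $\varepsilon\le1$ if $d\le2$, and for $\varepsilon\le N^{-1/d}$ if $d\ge3$. For larger $\varepsilon\le 1$ the exponent becomes $c(\varepsilon N)^{1/(d-1)}$. In the range $CN^{-2/d}\log N\le\varepsilon\le cN^{-1/d}$, exact tracking from a well-separated nonsingular equilibrium also requires speed $\exp(c\,\varepsilon N^{2/d})$ for some unit-rate change of the target, whatever the controller. Explicit targets show that both exponents are sharp in this range.

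**Index Terms.** Coverage control, entropic regularization, fundamental limitations, multi-agent systems, optimal transport.

## I. Introduction

Coverage control places a finite team of mobile agents so that they represent a spatial density [2]. When the density moves, tracking laws differentiate the optimality conditions in time and solve for the agent velocities, which requires inverting a sensitivity matrix [3]. We call the norm of that inverse the *gain*. It measures how strongly errors in the computed masses, barycenters and feedforward terms can be amplified in the commanded motion.

Napolitano and di Bernardo [1] recently built such a law on entropy-regularized semi-discrete optimal transport (OT). Regularization makes all sensitivities smooth, and their tracking errors decay exponentially as long as a matrix $\mathbf M^\varepsilon$ stays invertible. They show that gathering all agents at one point is locally optimal when $\varepsilon$ exceeds the largest eigenvalue of the target covariance, and they recommend staying below this value. They leave open the invertibility of $\mathbf M^\varepsilon$, the selection of $\varepsilon$, and the partial clustering that they observe below the threshold. Such coalescence is familiar from rate-distortion theory and soft quantization [4], [5], and it is related to the sparsity of maximum-likelihood Gaussian mixtures [6], [8], [10], [11]. We know of no earlier result that quantifies the control cost of keeping the agents apart.

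Here we show that these three open questions constrain one another, for every target on a convex body in the unit ball.

(i) We bound the number of distinct positions at any equilibrium in terms of the gain (Theorem 1). In the plane, a collision-free equilibrium has gain at least $(\varepsilon/N)e^{c\varepsilon N}$ for all $\varepsilon\le1$. In any fixed dimension, collision-free equilibria with gain polynomial in $N$ require $\varepsilon=O(N^{-2/d}\log N)$.

(ii) We prove a speed bound that applies to every exactly tracking controller (Theorem 2). It holds at nonsingular equilibria with separation of order $N^{-1/d}$, for $CN^{-2/d}\log N\le\varepsilon\le N^{-1/d}$.

(iii) We construct targets that attain both exponents, up to constants, for $N^{-2/d}\le\varepsilon\le cN^{-1/d}$. On the disc, the gain exponent is attained up to a logarithm for every small $\varepsilon$ and every $N\ge1/\varepsilon$ (Theorem 3).

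## II. Mathematical Preliminaries

The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The closed ball of radius $s$ about $q$ is $B_s(q)$, and $B_s:=B_s(0)$. The product $z\cdot x$ is bilinear on $\mathbb C^d$. Stacked vectors and matrices are bold. Unless stated otherwise, $c,C>0$ depend only on $d$ and may change from line to line.

### A. Entropic Semi-Discrete Optimal Transport

Let $\bar\mu$ be a probability measure on $\Omega\subset\mathbb R^d$. Given positions $p_i$ and dual variables $\phi_i$, the soft assignments, masses and barycenters are

$$\Pi_i(x):=\frac{e^{(\phi_i-|x-p_i|^2/2)/\varepsilon}}{\sum_{j=1}^Ne^{(\phi_j-|x-p_j|^2/2)/\varepsilon}},\qquad a_i:=\int\Pi_i\,\mathrm d\bar\mu,\qquad b_i:=\frac1{a_i}\int x\,\Pi_i\,\mathrm d\bar\mu .\tag{1}$$

For each $\mathbf p$, the conditions $a_i=1/N$ determine $\boldsymbol\phi$ smoothly, up to an additive constant. At this $\boldsymbol\phi$, the entropic cost has gradient $\nabla_{p_i}\mathcal W_{2,\varepsilon}^2=(p_i-b_i)/N$ [1].

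### B. Critical Points of Gaussian Mixtures

Stationary agents are critical points of a single Gaussian mixture, as in maximum-likelihood deconvolution [6]. A unit-variance mixture with means in $[-R,R]$, $R\ge1$, has $O(R^2)$ critical points [7], [8]. This already gives the case $d=1$, $h\ge1/\varepsilon$ of Theorem 1. In dimension $d$ there can be order $R^{2d}$ modes [9].

Han, Shen and Wu [10] bound the number of critical points by the $d$th power of a logarithm, given a lower bound for the gradient on a complex sphere. They obtain that lower bound from random sampling. Jiang [11] combines random weights with a low-dimensional approximation of the kernel. Our counts are deterministic, and they show that the critical points in excess of the bound are nearly degenerate. Proposition 1(a) is a low-rank bound of the kind studied for Gaussian and softmax matrices in [12], [13].

### C. Convexity and Analyticity

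We use three classical facts.

- **(F1)** If a convex body $S\subset\mathbb R^d$ has centroid $q$, then $q-S\subset d(S-q)$ [14]. Hence $q+\frac1{d+1}(S-S)\subset S$.
- **(F2)** There is an absolute $\gamma_0\in(0,1)$ such that every entire $U$ satisfies $|U(\mathrm i)|\le(\max_{[-1,1]}|U|)^{\gamma_0}(\max_{|t|\le2}|U|)^{1-\gamma_0}$. This is the two-constants theorem on a slit disc [15].
- **(F3)** A compact operator between Hilbert spaces multiplies $k$-dimensional volumes by at most the product of its $k$ largest singular values.

The next lemma is a functional analogue of the Macbeath-region covers used in polytope approximation [16]. We prove it with Caffarelli's centered sections [17].

**Lemma 1 (Convex partition).** *Let $\Theta:\mathbb R^d\to\mathbb R$ be convex and $R$-Lipschitz, and let $0<h\le R^2$. Every finite $P\subset B_R$ splits into at most $C(R^2/h)^{d/2}$ classes such that any $p,q$ in one class satisfy*
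$$\Theta(q+2(p-q))+\Theta(q-2(p-q))-2\Theta(q)\le2h .$$

*Proof.* For $\xi\in\mathbb R^d$, let $f_\xi(y)$ be $\Theta(y)+|y|^2/2-\xi\cdot y$ minus its minimum. The minimizer $y_\xi$ satisfies $|y_\xi-\xi|\le R$, and $f_\xi(y)\ge|y-y_\xi|^2/2$. Put $S_\xi:=\{f_\xi\le h\}$ and $T_\xi:=S_\xi-S_\xi$.

The centroid of $S_\xi$ lies within $3R$ of $\xi$, and it is continuous in $\xi$ by dominated convergence. Apply Brouwer's theorem to $\xi\mapsto p+\xi-\operatorname{centroid}(S_\xi)$ on $B_{4R}$. It shows that each $p\in P$ is the centroid of some $S_{\xi(p)}$ with $|\xi(p)|\le4R$.

If $|\xi-\xi'|\le\sqrt h$ and $y\in S_{\xi'}$, then
$$f_\xi(y)=f_{\xi'}(y)-f_{\xi'}(y_\xi)+(\xi'-\xi)\cdot(y-y_\xi)\le h+\sqrt{2hf_\xi(y)},$$
so $f_\xi(y)\le4h$. By convexity $S_{\xi'}\subset y_\xi+4(S_\xi-y_\xi)$. Hence $T_{\xi'}\subset4T_\xi$, and by symmetry $T_\xi\subset4T_{\xi'}$.

Cover $B_{4R}$ by $C(R^2/h)^{d/2}$ balls of radius $\sqrt h$, and group the points $p$ by a ball containing $\xi(p)$. The group of the ball centered at $\xi_0$ lies in $y_{\xi_0}+4T_{\xi_0}$. By volume comparison, this set is covered by $C$ translates of $T_{\xi_0}/(16(d+1))$. These translates define the classes.

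For $p,q$ in one class we have $\pm2(p-q)\in T_{\xi(q)}/(d+1)$, so $q\pm2(p-q)\in S_{\xi(q)}$ by (F1). The second difference of $\Theta$ is at most that of $f_{\xi(q)}$, which is at most $2h$. ∎

## III. Modeling and Problem Statement

We adopt the model of [1], with agents $\dot p_i=u_i$, and fix the unit of length as follows.

**Assumption 1.** *The domain $\Omega\subset B_1$ is compact and convex with nonempty interior, $N\ge2$, and $0<\varepsilon\le1$.*

Every covariance eigenvalue of a target on $\Omega$ is at most one, so all $\varepsilon$ below the collapse threshold of [1] are included. Set $\phi_N=0$, and let a hat denote deletion of the $N$th entry. An *equilibrium* is a pair $(\mathbf p,\boldsymbol\phi)$ with

$$p_i=b_i,\qquad a_i=1/N\qquad(i=1,\dots,N).\tag{2}$$

It is *collision-free* if the $p_i$ are distinct. The matrix $\mathbf M^\varepsilon$ is the Jacobian of $(\mathbf p,\widehat{\boldsymbol\phi})\mapsto(\mathbf p-\mathbf b,\widehat{\mathbf a})$, and the control law of [1] is

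$$\begin{bmatrix}\dot{\mathbf p}\\ \dot{\widehat{\boldsymbol\phi}}\end{bmatrix}=(\mathbf M^\varepsilon)^{-1}\begin{bmatrix}-K_x(\mathbf p-\mathbf b)+\partial_t\mathbf b\\-K_\phi(\widehat{\mathbf a}-\mathbf 1/N)-\partial_t\widehat{\mathbf a}\end{bmatrix},\qquad K_x,K_\phi>0.\tag{3}$$

While the inverse exists, the errors in (2) decay exponentially [1, Thm. 1].

The gain is $\Gamma:=\|(\mathbf M^\varepsilon)^{-1}\|$, with $\Gamma=\infty$ if the matrix is singular. A common translation of the agents can be offset by $\boldsymbol\phi$ so that $\mathbf a$ and $\mathbf b$ do not change, and therefore $\Gamma\ge1$. We ask how small $\Gamma$ can be at a collision-free equilibrium, when both the target and the equilibrium are chosen as favorably as possible.

## IV. Limits of Entropic Coverage Control

In the proofs we multiply lengths by $R:=\varepsilon^{-1/2}$ and dual variables by $R^2$. The regularization parameter becomes one and $\Omega\subset B_R$. The rescaled Jacobian $\mathbf M$ satisfies

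$$\Gamma\le\|\mathbf M^{-1}\|\le R^2\Gamma.\tag{4}$$

The theorems and the corollary are stated in the original units, and the auxiliary results in the rescaled ones.

Write $\Pi_i(x)=w_ie^{p_i\cdot x}/Z(x)$, where $w_i:=e^{\phi_i-|p_i|^2/2}$ and $Z(x):=\sum_jw_je^{p_j\cdot x}$. The function
$$\Psi(q):=\log\int e^{q\cdot x}Z(x)^{-1}\,\mathrm d\bar\mu(x)$$
is convex and $R$-Lipschitz, and (2) becomes

$$\nabla\Psi(p_i)=p_i,\qquad w_i=e^{-\Psi(p_i)}/N.\tag{5}$$

At an equilibrium define the symmetric matrices
$$\mathbf D_i:=\mathbf I-\nabla^2\Psi(p_i)=\mathbf I-N\int(x-p_i)(x-p_i)^\top\Pi_i\,\mathrm d\bar\mu .$$
Let the positions, dual variables and target vary at rates $\mathbf v$, $\boldsymbol\psi$ and $\sigma$, and put

$$\zeta(x):=\sum_j\Pi_j(x)\big(\psi_j+v_j\cdot(x-p_j)\big),\qquad\omega:=\sigma-\zeta\bar\mu .\tag{6}$$

We identify measures with their densities when these exist. Since $\dot\Pi_i=\Pi_i(\psi_i+v_i\cdot(x-p_i)-\zeta)$, differentiating (1) at the equilibrium gives

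$$\dot p_i-\dot b_i=\mathbf D_iv_i-N\int(x-p_i)\Pi_i\,\mathrm d\omega,\qquad N\dot a_i=\psi_i+N\int\Pi_i\,\mathrm d\omega .\tag{7}$$

For $\sigma=0$ these formulas describe $\mathbf M$. It consists of diagonal blocks and a coupling that acts only through $\zeta$. We show that the coupling has small numerical rank and that few distinct positions have a well-conditioned block. At accuracy $e^{-h}$, both counts are governed by

$$r(h):=\begin{cases}(h/\varepsilon)^{d/2}=R^dh^{d/2},&h\le R^2,\\ h^{d-1}/\varepsilon=R^2h^{d-1},&h\ge R^2.\end{cases}\tag{8}$$

This function is nondecreasing, and $r(Ah)\le A^dr(h)$ for $A\ge1$.

**Lemma 2 (Sampling at an equilibrium).** *Let $P$ be the set of positions at an equilibrium, let $\Theta$ be convex and $R$-Lipschitz, and let $h\ge\log(NR)$ and $A\ge1$. There are a partition of $P$ into classes $P_\alpha$, convex sets $Q_\alpha\supset P_\alpha$, affine functions $\ell_\alpha$ with $|\nabla\ell_\alpha|\le R$, and subspaces $U_\alpha\subset\mathbb R^{P_\alpha}$ such that*
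$$0\le\Theta-\ell_\alpha\le Ch\ \text{ on }Q_\alpha,\qquad\sum_\alpha\dim U_\alpha\le CA^dr(h),$$
*and every entire $g$ that is real on $\mathbb R^d$ satisfies*

$$\operatorname{dist}(g|_{P_\alpha},U_\alpha)\le e^{-Ah}\sup_{\widetilde Q_\alpha}|g|,\qquad\widetilde Q_\alpha:=\{z\in\mathbb C^d:\operatorname{Re}z\in Q_\alpha,\ |z|\le14dR\}.\tag{9}$$

*Proof. Case $h\le R^2$.* Take the classes of Lemma 1. In each, fix a point $q$ and a supporting affine function $\ell_\alpha$ of $\Theta$ at $q$. Let $Q_\alpha$ be the convex hull of the points $q\pm2(p-q)$, $p\in P_\alpha$. Then $0\le\Theta-\ell_\alpha\le2h$ at these points, and hence on $Q_\alpha$.

Apply Cauchy's estimates to $t\mapsto g(q+t(p-q))$ on $|t|\le2$. They show that the degree-$m$ Taylor polynomial of $g$ at $q$ has error at most $2^{-m}\sup_{\widetilde Q_\alpha}|g|$ at each $p\in P_\alpha$. Take $m=\lceil3Ah\rceil$, and let $U_\alpha$ consist of the restrictions of polynomials of degree at most $m$. Then (9) holds, and the total dimension is at most $C(R^2/h)^{d/2}(m+1)^d\le CA^dr(h)$.

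*Case $h>R^2$.* Use one class, with $Q=B_{14dR}$ and the constant function $\ell=\min_Q\Theta$. We exploit the fact that $P$ lies on an analytic hypersurface, through a volume comparison in the style of the determinant method [18].

Let $\nu$ be the probability measure proportional to $Z^{-1}\bar\mu$. By (5), the function
$$f(z):=\int(z_1-x_1)e^{z\cdot x}\,\mathrm d\nu(x)$$
vanishes on $P$. At $z_0:=(2R,0,\dots,0)$ it is at least $e^{-2R^2}$.

Pass to the coordinates $u=(z-z_0)/(12R)$. The points of $P$ satisfy $|u|\le1/4$. The unit polydisc lies in $\widetilde Q$, and $|f|\le e^{CR^2}$ there. After dividing $f$ by a constant, we have $|f|\le1$ on the polydisc and $f\ge e^{-CR^2}$ at $u=0$.

For real power series $g=\sum_\beta g_\beta u^\beta$ define two Hilbert norms,
$$\|g\|_+^2:=\sum_\beta g_\beta^2,\qquad\|g\|_-^2:=\sum_\beta4^{-|\beta|}g_\beta^2,$$
where $|\beta|$ is the total degree. The first is the root mean square of $|g|$ on the unit torus. By Cauchy–Schwarz, the evaluation map $Eg:=g|_P$ satisfies $|Eg|\le C\sqrt N\|g\|_-$.

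Let $g_1,\dots,g_k$ be the orthonormal right singular vectors of $E$, for $\|\cdot\|_+$, whose singular values exceed $e^{-Ah}$. Then $U:=\operatorname{span}(Eg_j)$ satisfies (9), and it remains to bound $k$.

Consider the $n=\binom{m+d}{d}$ vectors $u^\beta f$ with $|\beta|\le m$, followed by $g_1,\dots,g_k$. Let $V$ be the volume that they span for $\|\cdot\|_-$, and put $V_0:=\prod_{|\beta|\le m}2^{-|\beta|}$. All these vectors have $\|\cdot\|_+\le1$. The identity map from $\|\cdot\|_+$ to $\|\cdot\|_-$ has singular values $2^{-|\beta|}$. Hence (F3) gives $V\le2^{-mk}V_0$.

For a lower bound, project the first $n$ vectors onto the polynomials of degree at most $m$. The resulting matrix is triangular, so these vectors span volume at least $e^{-CR^2n}V_0$. They lie in $\ker E$, and the $Eg_j$ are orthogonal. Each $g_j$ is therefore at $\|\cdot\|_-$-distance at least $e^{-Ah}/(C\sqrt N)$ from the span of its predecessors. Thus
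$$e^{-CR^2n}\big(C\sqrt Ne^{Ah}\big)^{-k}\le2^{-mk}.$$
Choose a positive integer $m\le C'Ah$ with $2^{m/2}\ge C\sqrt Ne^{Ah}$. Then $k\le CR^2n/m\le CA^dr(h)$. ∎

**Proposition 1 (Low rank and degeneracy).** *At every equilibrium, and for every $h\ge\log(NR)$:*

*(a) There is a subspace $\mathcal Z_h\subset\mathbb R^{dN}\times\mathbb R^N$ of codimension at most $Cr(h)$ on which $\sup_\Omega|\zeta|\le e^{-h}|(\mathbf v,\boldsymbol\psi)|$.*

*(b) At all but $Cr(h)$ of the distinct positions $p_i$, there is a unit vector $n_i$ with $|\mathbf D_in_i|\le e^{-h}$.*

*Proof.* (a) Apply Lemma 2 to $\Theta(q):=\max_{x\in\Omega}(q\cdot x-\log Z(x))$. For $x\in\Omega$, the function $g_{\alpha,x}(z):=e^{z\cdot x-\ell_\alpha(z)}/Z(x)$ is bounded by $e^{Ch}$ on $\widetilde Q_\alpha$. For $p_i\in P_\alpha$,
$$\Pi_i(x)=w_ie^{\ell_\alpha(p_i)}g_{\alpha,x}(p_i),\qquad w_ie^{\ell_\alpha(p_i)}\le w_ie^{\Theta(p_i)}=\max_\Omega\Pi_i\le1 .$$
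So every vector $(\Pi_i(x))_i$, $x\in\Omega$, lies within $Ne^{(C-A)h}$ of one subspace $U\subset\mathbb R^N$ of dimension at most $CA^dr(h)$.

Define $\mathcal Z_h$ by requiring $(\psi_i+v_i\cdot(x-p_i))_i\perp U$ for all $x$. This vector is affine in $x$, so at most $(d+1)\dim U$ linear conditions are imposed. On $\mathcal Z_h$ we get $|\zeta|\le3RNe^{(C-A)h}|(\mathbf v,\boldsymbol\psi)|$. A large constant $A$ gives (a).

(b) Apply Lemma 2 to $\Theta=\Psi$, fix a class, and define
$$F(z):=e^{-\ell_\alpha(z)}\int(z-x)e^{z\cdot x}Z(x)^{-1}\,\mathrm d\bar\mu(x).$$
For real $z$ this equals $e^{(\Psi-\ell_\alpha)(z)}(z-\nabla\Psi(z))$. Hence $F(p_i)=0$, and the Jacobian is $F'(p_i)=e^{(\Psi-\ell_\alpha)(p_i)}\mathbf D_i$. Differentiation under the integral gives $\|F'\|\le CR^2e^{Ch}\le e^{C'h}$ on the convex set $\widetilde Q_\alpha$.

Suppose that $p_i\in P_\alpha$ has no vector $n_i$ as in (b). Then $|\det F'(p_i)|\ge e^{-dh}$. We use the classical Bezoutian [19]:
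$$\mathbf B_i(z):=\int_0^1F'(p_i+t(z-p_i))\,\mathrm dt,\qquad g_i(z):=\frac{\det\mathbf B_i(z)}{\det F'(p_i)} .$$
Since $\mathbf B_i(z)(z-p_i)=F(z)$, the function $g_i$ vanishes at every other point of $P_\alpha$. Also $g_i(p_i)=1$, and $|g_i|\le e^{Ch}$ on $\widetilde Q_\alpha$.

For a large constant $A$, (9) puts the coordinate vector of $p_i$ within $1/2$ of $U_\alpha$. The corresponding diagonal entry of the orthogonal projector onto $U_\alpha$ is then at least $3/4$. Taking the trace shows that the class has at most $\frac43\dim U_\alpha$ such positions. Summing over the classes gives (b). ∎

**Theorem 1 (Collision–gain trade-off).** *Let Assumption 1 hold, and let $\bar\mu$ be any probability measure on $\Omega$. If an equilibrium has $K$ distinct positions and gain $\Gamma<\infty$, then*

$$K\le C\,r\big(\log(N\Gamma/\varepsilon)\big).\tag{10}$$

*In particular, every collision-free equilibrium satisfies*

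$$\Gamma\ge\frac\varepsilon N\times\begin{cases}\exp\big(c\,\varepsilon N^{2/d}\big),&\text{if }d\le2\text{ or }\varepsilon\le N^{-1/d},\\ \exp\big(c\,(\varepsilon N)^{1/(d-1)}\big),&\text{otherwise.}\end{cases}\tag{11}$$

*Proof.* Put $h:=\log(NR^2\Gamma)$ and apply Proposition 1 with $4h$. Suppose that $K>2Cr(4h)$, with $C$ from that proposition.

Consider velocities with $v_i\in\mathbb Rn_i$ for the agents supplied by (b), and $v_i=0$ for the others. They form a space whose dimension exceeds the codimension of $\mathcal Z_{4h}$. Hence some such $\mathbf v\ne0$ has $(\mathbf v,0)\in\mathcal Z_{4h}$. By (7) with $\sigma=0$,
$$|\mathbf M(\mathbf v,0)|\le(2+2R\sqrt N)e^{-4h}|\mathbf v|\le4NRe^{-4h}|\mathbf v| .$$
With (4), this gives $1\le4NR^3\Gamma e^{-4h}=4Re^{-3h}<1$, a contradiction. This proves (10).

Now put $K=N$ and use (8). If $d\le2$ or $h\le R^2$, then $r(h)\le R^dh^{d/2}$, so $h\ge c\varepsilon N^{2/d}$. Otherwise $h\ge c(\varepsilon N)^{1/(d-1)}$. For $d\ge3$, we have $\varepsilon N^{2/d}\le(\varepsilon N)^{1/(d-1)}$ exactly when $\varepsilon\le N^{-1/d}$. This gives (11). ∎

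The theorem requires no stability of the equilibrium, no separation of the agents, and no regularity of the target. The test vector has no dual component, so the amplification appears in the agent velocities themselves.

For each fixed $q$, (11) shows that a collision-free equilibrium with $\Gamma\le N^q$ can exist only if
$$\varepsilon\le C_q\,N^{-2/d}\log N .$$
The smoothing length $\sqrt\varepsilon$ can thus span only $O(\sqrt{\log N})$ mean inter-agent spacings. This limits any quantitative invertibility theorem for collision-free operation of (3). It also has a closed-loop consequence.

**Corollary 1 (Bounded gain forces clustering).** *Let Assumption 1 hold. Suppose that a solution of (3), for a possibly time-varying target, exists for all $t\ge0$ with gain at most $\Gamma_0$. Then every limit point of $\mathbf p(t)$ as $t\to\infty$ has at most $Cr(\log(N\Gamma_0/\varepsilon))$ distinct positions. If $N$ exceeds this number, then $\min_{i\ne j}|p_i(t)-p_j(t)|\to0$.*

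*Proof.* The errors in (2) tend to zero, so $\mathbf p(t)$ is bounded. The ratio $a_i/a_N$ equals $e^{\phi_i/\varepsilon}$ up to a factor bounded above and below, so $\boldsymbol\phi(t)$ is bounded too. Any sequence of times tending to infinity therefore has a subsequence along which $(\mathbf p,\boldsymbol\phi)$ converges and the target converges weakly. The quantities $\mathbf a$, $\mathbf b$ and $\mathbf M^\varepsilon$ are continuous under this convergence. The limit is an equilibrium with gain at most $\Gamma_0$, and (10) applies. ∎

An ill-conditioned matrix might be harmless if no motion of the target excited its weak directions. For well-separated agents we show that such a motion exists.

**Theorem 2 (Speed of exact tracking).** *For each $\theta\in(0,1]$ there are $c_\theta,C_\theta>0$, depending only on $d$ and $\theta$, with the following property. Let Assumption 1 hold, let*
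$$C_\theta N^{-2/d}\log N\le\varepsilon\le N^{-1/d},$$
*and let the target have a positive density $\bar\rho\in C^1(\Omega)$. Consider an equilibrium with $\Gamma<\infty$ and $|p_i-p_j|\ge\theta N^{-1/d}$ for $i\ne j$.*

*Then there is $\sigma\in C^1(\Omega)$, with $\int_\Omega\sigma=0$ and $|\sigma|\le1+\bar\rho$, such that every continuous trajectory that starts at this equilibrium and satisfies (2) for the targets $\bar\rho+t\sigma$, for small $t\ge0$, has*
$$\max_i|\dot p_i(0)|\ge\exp\big(c_\theta\,\varepsilon N^{2/d}\big).$$

*Proof.* Put $H:=\varepsilon N^{2/d}$. Then $H\le R^2$ and $r(H)=N$, and the rescaled agents are separated by $\eta:=\theta/\sqrt H$. The constant $C_\theta$ is fixed last. Taking it large ensures that $R\le N$ and that $H$ exceeds any prescribed multiple of $\log(NR)$. We use this throughout.

*Step 1: selecting agents.* Let $h:=c_1H$, with $c_1=c_1(d)$ small. By Proposition 1(b), at least $3N/4$ agents have a unit vector $n_i$ with $|\mathbf D_in_i|\le e^{-h}$.

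Let $s:=c_2\sqrt H$ and $\tau:=c_3\theta^ds$, with small $c_2,c_3$ depending only on $d$. Then $\eta\le1\le\tau\le s\le R$. Tile space by cubes of side $s$. Call agent $j$ *interior* if $B_{2\tau}(p_j)$ lies in the convex hull of the agents in its cube. This hull is contained in $\Omega$.

The $3\tau$-neighborhood of the boundary of each hull has volume at most $Cs^{d-1}\tau$. It contains the balls of radius $\eta/2$ about the non-interior agents of that cube, and these balls have disjoint interiors. The total number of non-interior agents is therefore at most
$$C(R/s)^ds^{d-1}\tau\,\eta^{-d}=Cc_3N\le N/4 .$$

At least $N/2$ agents are interior and have a vector $n_i$. Among them choose a maximal set $\mathcal I$ with mutual distances at least $A_0/\tau$, where $A_0=A_0(d)\ge1$ is fixed below. A ball of radius $A_0/\tau$ holds at most $(1+2A_0/(\tau\eta))^d$ agents, and $\tau\eta=c_2c_3\theta^{d+1}$. Hence $|\mathcal I|\ge c'_\theta N$.

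*Step 2: quantitative independence.* We claim that for all real $(\gamma_i)_{i\in\mathcal I}$,

$$\int_\Omega\Big|\sum_{i\in\mathcal I}\gamma_i\,\Pi_i(x)\,n_i\cdot(x-p_i)\Big|\,\mathrm dx\ge e^{-h/2}\max_i|\gamma_i| .\tag{12}$$

Normalize so that $\gamma_j=\max_i|\gamma_i|=1$, and put $y_i:=p_i-p_j$. Use (5) and the tangent inequalities for $\Psi$ at $p_k$ and at $p_j$. For all agents $i,k$,
$$\log\frac{\Pi_i(p_k)}{\Pi_j(p_k)}=y_i\cdot p_k-\Psi(p_i)+\Psi(p_j)\le y_k\cdot p_k-\Psi(p_k)+\Psi(p_j)\le|y_k|^2 .$$
Taking $k=j$ gives $\lambda_i:=\Pi_i(p_j)/\Pi_j(p_j)\le1$. Since $\log(\Pi_i/\Pi_j)$ is affine, it is at most $ds^2$ on the hull of the agents in the cube of $j$. Therefore
$$\frac1{\Pi_j(p_j+y)}=\sum_{i=1}^N\lambda_ie^{y_i\cdot y}\le Ne^{ds^2}\qquad(y\in B_{2\tau}).$$
At $x=p_j+y$, the sum in (12) equals $\Pi_j(p_j+y)\,u(y)$, where
$$u(y):=\sum_{i\in\mathcal I}\gamma_i\lambda_ie^{y_i\cdot y}\,n_i\cdot(y-y_i).$$
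For complex $y$ with $|y|\le2\tau$, we have $|u(y)|\le L:=4RNe^{ds^2}$.

We bound $u$ from below at an imaginary point by Ingham's method [20]. Fix a smooth radial $\chi\ge0$ supported in $B_1$ with $\int\chi(\xi)\xi_1^2\,\mathrm d\xi=1$, and put $X(y):=\int\chi(\xi)(n_j\cdot\xi)e^{\mathrm i\xi\cdot y}\,\mathrm d\xi$. Then
$$\int\chi(\xi)(n_j\cdot\xi)\,u(\mathrm i\tau\xi)\,\mathrm d\xi=\sum_{i\in\mathcal I}\gamma_i\lambda_i\big[\tau\,n_i\cdot\nabla X(\tau y_i)-(n_i\cdot y_i)X(\tau y_i)\big].$$
The term $i=j$ has modulus $\tau$. Since $|X(y)|+|\nabla X(y)|\le C|y|^{-d-2}$, each other term has modulus at most $C\tau|\tau y_i|^{-d-1}$. The points $\tau y_i$ are $A_0$-separated, so these terms total at most $C\tau A_0^{-d-1}\le\tau/2$ for a suitable $A_0$. Hence $|u(\mathrm i\tau\xi)|\ge c$ for some $\xi\in B_1$.

Apply (F2) to $t\mapsto u(t\tau\xi)$. It gives a real point of $B_\tau$ where $|u|\ge L^{-C}$. Cauchy's estimate gives $|\nabla u|\le2L$ on $B_{3\tau/2}$, so $|u|\ge L^{-C}/2$ on a ball of radius $L^{-C-1}/4$ about that point. On this ball $\Pi_j(p_j+y)\ge1/L$. The integral in (12) is thus at least $L^{-C'}$, with $C'=C'(d)$. Choosing $c_2$ small, and then $C_\theta$ large, proves (12).

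*Step 3: constructing the target motion.* As $\omega$ ranges over smooth functions with $|\omega|\le1$, the vectors $(\int_\Omega\Pi_i\,n_i\cdot(x-p_i)\,\omega\,\mathrm dx)_{i\in\mathcal I}$ form a convex set. Its support function is the left side of (12), so it contains the open $\ell^1$-ball of radius $e^{-h/2}$. Hence there are smooth $\omega_j$ with
$$\int_\Omega\Pi_i\,n_i\cdot(x-p_i)\,\omega_j\,\mathrm dx=\delta_{ij}\quad(i,j\in\mathcal I),\qquad|\omega_j|\le2e^{h/2}.$$

Put $\omega:=\sum_{j\in\mathcal I}\gamma_j\omega_j$, and consider the following homogeneous linear system in $(\boldsymbol\gamma,\mathbf v,\boldsymbol\psi)$:

$$\mathbf D_iv_i=N\int_\Omega(x-p_i)\Pi_i\,\omega\,\mathrm dx,\qquad\psi_i=-N\int_\Omega\Pi_i\,\omega\,\mathrm dx\qquad(i=1,\dots,N).\tag{13}$$

Its solution space has dimension at least $|\mathcal I|\ge c'_\theta N$. Choose $h':=c''_\theta H\le h/2$ so that $\mathcal Z_{h'}$ has codimension less than $|\mathcal I|$. Then some nonzero solution has $(\mathbf v,\boldsymbol\psi)\in\mathcal Z_{h'}$. Put $V:=\max_i|v_i|$.

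For $j\in\mathcal I$, (13) gives $N|\gamma_j|=|n_j\cdot\mathbf D_jv_j|\le e^{-h}V$. Consequently
$$|\omega|\le2e^{-h/2}V,\qquad|\psi_i|\le CNR^de^{-h/2}V\le V,\qquad|\zeta|\le\sqrt{2N}e^{-h'}V .$$
In particular $V>0$, since otherwise the whole solution would vanish.

Define $\sigma:=\omega+\zeta\bar\rho$. It has integral zero, because $\int\zeta\bar\rho=\sum_i\psi_i/N=-\int\omega$. It also satisfies $|\sigma|\le2\sqrt Ne^{-h'}V(1+\bar\rho)$.

By (7) and (13), the rates $(\mathbf v,\boldsymbol\psi,\sigma)$ preserve (2) to first order. This remains true after subtracting $\psi_N$ from every $\psi_i$. Since $\mathbf M$ is invertible, the implicit function theorem shows that the curve of equilibria is locally unique and smooth, and that $\dot{\mathbf p}(0)=\mathbf v$.

Returning to the original units multiplies densities by $R^d$ and divides speeds by $R$. Scale the solution so that $2\sqrt NR^de^{-h'}V=1$. Then $|\sigma|\le1+\bar\rho$ in the original units, and the largest speed is $e^{h'}/(2\sqrt NR^{d+1})\ge e^{h'/2}$. ∎

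**Remark 1.** On the line, this growth is caused by the regularization. The unregularized optimum places $p_i$ at the barycenter of the $i$th quantile interval $\mathcal L_i$. Differentiating the quantile function gives $\dot p_i=-N\int_{\mathcal L_i}\int_{\min\Omega}^x\sigma(y)\,\mathrm dy\,\mathrm dx$. Its speed is therefore at most $3N$ for every $\sigma$ allowed in Theorem 2. That theorem concerns exact tracking at one instant, and it does not exclude slower controllers that tolerate a residual in (2).

## V. Analytical Validation

We test the sharpness of the bounds on explicit targets. The first step turns modes of a Gaussian mixture into a stable equilibrium. Let $\mathcal N$ be the standard Gaussian density.

**Lemma 3 (Realization).** *Let $\nu$ be smooth with $1/4\le\nu\le2$ on $\Omega$, and put $G:=\mathcal N*(\nu1_\Omega)$. Let $p_1,\dots,p_N$ be critical points of $G$ with $B_1(p_i)\subset\Omega$ and $-\nabla^2G(p_i)\succeq\delta\mathbf I$, where $0<\delta\le1$. Suppose that joining the pairs at distance at most $\Delta$ gives a connected graph. Then $\mathbf p$ is a strict local minimizer of the entropic cost for the density*
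$$\bar\rho(x):=\frac{\nu(x)}N\sum_i\frac{\mathcal N(x-p_i)}{G(p_i)},$$
*and the corresponding equilibrium has $\|\mathbf M^{-1}\|\le CN^4e^{\Delta^2}/\delta$.*

*Proof.* Take $\phi_i=\log(G(p_N)/G(p_i))$. Then $N\Pi_i\bar\rho=\nu\,\mathcal N(\cdot-p_i)/G(p_i)$. This gives (2), and $\mathbf D_i=-\nabla^2G(p_i)/G(p_i)\succeq\delta\mathbf I/2$.

Let $\zeta_{\mathbf v}$ be the function $\zeta$ of (6) with $\boldsymbol\psi=0$. For $\sigma=0$, the mixed terms from (7) cancel in the following sum:

$$\sum_i\big[v_i\cdot(\dot p_i-\dot b_i)+N\psi_i\dot a_i\big]=\sum_iv_i\cdot\mathbf D_iv_i+N\!\int\zeta_{\mathbf v}^2\,\bar\rho+N\sum_{i<j}(\psi_i-\psi_j)^2\!\int\Pi_i\Pi_j\,\bar\rho .\tag{14}$$

When $\boldsymbol\psi$ is chosen so that $\dot{\mathbf a}=0$, the left side is $N$ times the second derivative of the cost in the direction $\mathbf v$. This proves strict local minimality.

We have $c\le G(p_i)\le2$, and hence $\bar\rho\le C$. Integrating $(\Pi_i\bar\rho)(\Pi_j\bar\rho)/\bar\rho$ over $B_1(p_i)$ gives $\int\Pi_i\Pi_j\bar\rho\ge cN^{-2}e^{-\Delta^2}$ on every edge. Since $\psi_N=0$ and the graph is connected, the sum of $(\psi_i-\psi_j)^2$ over the edges is at least $|\boldsymbol\psi|^2/N^2$.

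For $\mathbf z:=(\mathbf v,\widehat{\boldsymbol\psi})$, the right side of (14) is thus at least $c\delta N^{-3}e^{-\Delta^2}|\mathbf z|^2$. The left side is at most $N|\mathbf z|\,|\mathbf M\mathbf z|$. ∎

Part (a) of the next theorem uses the sinusoidal mixing density of Polyanskiy and Wu [8]. See also the lattice construction of [9].

**Theorem 3 (Matching targets).** *Let Assumption 1 hold, and allow $c,C$ to depend on $\Omega$.*

*(a) If $N^{-2/d}\le\varepsilon\le cN^{-1/d}$, some smooth positive density on $\Omega$ has an equilibrium with*
$$\min_{i\ne j}|p_i-p_j|\ge cN^{-1/d},\qquad\Gamma\le N^4\exp\big(C\varepsilon N^{2/d}\big).$$

*(b) If $\Omega$ is the unit disc, $\varepsilon\le c$ and $N\ge1/\varepsilon$, some smooth positive density has a collision-free equilibrium with*
$$\Gamma\le N^4\exp\big(C\varepsilon N\log(2+\varepsilon^2N)\big).$$

*In both cases the positions form a strict local minimizer of $\mathcal W^2_{2,\varepsilon}$.*

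*Proof.* (a) Translate so that the rescaled domain contains $B_{2\kappa R}$, with $\kappa=\kappa(\Omega)>0$. Put $k:=C_0N^{1/d}/R$. For large $C_0$ we have $k\ge2\pi$, and $B_{\kappa R/2}$ contains $N$ points of $(2\pi/k)\mathbb Z^d$ that are connected by nearest-neighbor edges. For small $c$, the hypothesis makes $R$ large and gives $k\le\kappa R/2$. Take
$$\nu(x):=1+\frac1{2d}\sum_{l=1}^d\cos kx_l,\qquad G_0(q):=(\mathcal N*\nu)(q)=1+\frac{e^{-k^2/2}}{2d}\sum_{l=1}^d\cos kq_l .$$

Each lattice point is a critical point of $G_0$, and $-\nabla^2G_0\succeq\frac{k^2}{4d}e^{-k^2/2}\mathbf I$ within distance $1/k$ of it. On $B_{\kappa R}$, Gaussian tails bound the $C^2$ norm of $G-G_0$ by $Ce^{-\kappa^2R^2/4}$. Moreover $e^{-k^2/2}\ge e^{-\kappa^2R^2/8}$.

For large $R$, the gradient of $G$ therefore points inward on the boundary of each of the $N$ balls of radius $1/k$, and $-\nabla^2G\succeq ce^{-k^2/2}\mathbf I$ inside. Let $p_i$ be the maximizer of $G$ in the $i$th ball. These points are at least $4/k$ apart, and neighbors are at most $2$ apart. Lemma 3 and (4) give the claim.

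(b) By (a), we may assume that $N\ge cR^4$. Let $J_0$ be the Bessel function and $I_n$ the modified Bessel function. Put $k:=R/4$ and, for an integer $n\ge1$ fixed below, take
$$\nu(x):=1+\tfrac12J_0(k|x|)+e^{-R^2}\operatorname{Re}\big[((x_1+\mathrm ix_2)/R)^n\big].$$
In polar coordinates $(\varrho,\vartheta)$,
$$G=G_{\mathrm{rad}}(\varrho)+e^{-R^2}\Lambda(\varrho)\cos n\vartheta,\qquad\Lambda(\varrho):=\int_0^R(s/R)^ne^{-(s^2+\varrho^2)/2}I_n(s\varrho)\,s\,\mathrm ds .$$

The function $J_0(k|x|)$ is an average of plane waves of frequency $k$. Hence on $B_{R/2}$, the function $G$ differs from $1+\frac12e^{-R^2/32}J_0(k\varrho)$ by at most $Ce^{-R^2/16}$ in $C^2$. We use the expansion $J_0(t)=\sqrt{2/(\pi t)}\,(\cos(t-\pi/4)+O(1/t))$, and the corresponding expansions of $J_0'$ and $J_0''$.

The range $[R/4,R/2]$ contains $m\ge cR^2$ disjoint intervals of the form $|k\varrho-\pi/4-2\pi l|\le1$, with $l\in\mathbb Z$. For large $R$, along any ray and on each such interval, $\partial_\varrho G$ changes sign and $\partial_\varrho^2G\le-ce^{-R^2/32}$.

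On the $n$ rays $\vartheta\in(2\pi/n)\mathbb Z$ we have $\partial_\vartheta G=\partial_\varrho\partial_\vartheta G=0$. We thus obtain $mn$ distinct critical points. At each of them the angular eigenvalue of $-\nabla^2G$ is $e^{-R^2}n^2\Lambda(\varrho)/\varrho^2$. The bound $I_n(y)\ge(y/(2n))^n$, used for $s\in[R/2,R]$, gives $\Lambda(\varrho)\ge e^{-R^2}(R^2/(32n))^n$.

Take $n:=\lceil N/m\rceil\le CN/R^2$ and keep $N$ of these points. Lemma 3 applies with $\Delta=R$ and
$$\log(1/\delta)\le CR^2+Cn\log(2+n/R^2).$$
Since $R^2\le CN/R^2=C\varepsilon N$, the claim follows. ∎

In the original units, a target rate with $|\sigma|\le1+\bar\rho$ produces feedforward terms in (3) of norm at most $CN^{3/2}$ at an equilibrium. The equilibria of Theorem 3(a) therefore respond with speed at most $N^6\exp(C\varepsilon N^{2/d})$. The exponent of Theorem 2 is thus also sharp up to constants, for small $\theta$ and $\varepsilon\le cN^{-1/d}$.

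Finally, let $\Gamma^\star$ be the infimum of the gain over all targets on a fixed $\Omega$ and all their collision-free equilibria. Theorems 1 and 3 give, with constants depending on $\Omega$,
$$c\,\varepsilon N^{2/d}\le\log\Gamma^\star\le C\,\varepsilon N^{2/d}\qquad\text{for}\qquad CN^{-2/d}\log N\le\varepsilon\le cN^{-1/d}.$$

## VI. Conclusion

On a bounded convex domain, staying below the collapse threshold of [1] does not allow a large swarm to be both collision-free and well conditioned at equilibrium. Polynomial gain requires $\varepsilon=O(N^{-2/d}\log N)$ for every target, and suitable targets attain this order. Between this scale and $N^{-1/d}$, exact tracking from a well-separated nonsingular equilibrium requires speed exponential in $\varepsilon N^{2/d}$ for some target motion, under any controller.

The matching targets depend on $N$ and $\varepsilon$, and we give no upper bound on the gain for a prescribed target. The logarithmic gap on the disc, the sharpness of the second case of (11), and the need for separation in Theorem 2 remain open.

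## References

[1] I. Napolitano and M. di Bernardo, "Entropy-regularized optimal transport for time-varying multi-agent coverage control," arXiv:2609.09829, 2026.

[2] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, vol. 20, 2004.

[3] S. G. Lee, Y. Diaz-Mercado, and M. Egerstedt, "Multirobot control using time-varying density functions," *IEEE Trans. Robot.*, vol. 31, 2015.

[4] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[5] R. Lakshmanan and A. Pichler, "Soft quantization using entropic regularization," arXiv:2309.04428, 2023.

[6] P. Rigollet and J. Weed, "Entropic optimal transport is maximum-likelihood deconvolution," *C. R. Math.*, vol. 356, 2018.

[7] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

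[8] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[9] N. Kashyap and M. Krishnapur, "How many modes can a mixture of Gaussians with uniformly bounded means have?" arXiv:2005.01580, 2020.

[10] Y. Han, Y. Shen, and Y. Wu, "Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions," arXiv:2610.40566, 2026.

[11] H. Jiang, "Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures," arXiv:2610.01088, 2026.

[12] J. Altschuler, F. Bach, A. Rudi, and J. Niles-Weed, "Massively scalable Sinkhorn distances via the Nyström method," in *Proc. NeurIPS*, 2019.

[13] Y. Sui, J. Zhang, and Y. Tang, "Intrinsic interaction geometry controls the low-rank complexity of softmax attention," arXiv:2608.28150, 2026.

[14] T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper*. Springer, 1934.

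[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[16] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal bound on the combinatorial complexity of approximating polytopes," *ACM Trans. Algorithms*, vol. 18, 2022.

[17] L. A. Caffarelli, "Boundary regularity of maps with convex potentials," *Comm. Pure Appl. Math.*, vol. 45, 1992.

[18] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Math. J.*, vol. 59, 1989.

[19] G. Scheja and U. Storch, "Über Spurfunktionen bei vollständigen Durchschnitten," *J. Reine Angew. Math.*, vol. 278/279, 1975.

[20] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, 1936.
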